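# The Least Number of Tuning Gain Values in Singularity-Free Indirect Least-Squares MRAC Is m+1 for m-Input Plants of Uniform Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many values a piecewise constant tuning gain must take in least-squares model reference adaptive control (MRAC) when the high-frequency gain matrix of an $m$-input plant is unknown. For square minimum-phase plants with a known interactor and a known bound on the observability index, we construct an output feedback law whose scalar tuning gain takes $m+1$ values. It is singularity-free, achieves asymptotic tracking without excitation, and has a bound on its number of switches that is independent of the reference. For every uniform relative degree, we then prove a matching lower bound. It concerns nonsingular linear laws that depend continuously on the state, limit states included, of least-squares estimators driven by the plant input and output. With $m$ or fewer such laws, no deterministic supervisor with a bounded switching rate achieves tracking for all bounded, possibly discontinuous, reference inputs. With any number of such laws, some trajectory requires $m$ switches.

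## I. Introduction

Classical MRAC requires the sign of the high-frequency gain $K_p$, or a matrix analogue of that sign [1], [2]. Nussbaum gains and their multivariable versions remove this requirement by searching through control directions [3], [4]. Multiple-model schemes remove it by switching among a bank of estimators [5], [6].

A third approach keeps one least-squares estimator and uses a discrete variable to avoid singular control laws. Its main tool, a correction of the estimate along the covariance matrix, is due to Lozano and coauthors [7], [8]. Singularity-free multivariable designs were given in [9] and, with a known upper bound on $\|K_p\|$, in [10]. For scalar plants with a known lower bound on $|K_p|$, the scheme of [11] switches at most once.

Zhang, Zhang and Sun [12] recently proposed an especially economical scalar design, in which the discrete variable is a tuning gain with three values. They left the multivariable case for future work. A related discrete-time multivariable design appears in [13].

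These works show how to avoid singularities, but they do not determine how much switching this requires. There are two plausible answers. The nonsingular matrices form two connected components, which suggests two laws. On the other hand, any two diagonal sign matrices have a singular midpoint, so a design based on convex sets of nonsingular estimates needs at least $2^m$ sets. We show that the answer for least-squares schemes is $m+1$. The contributions are as follows.

1. Under Assumptions (A1)–(A3) below, we give a multivariable law with one estimator and $m+1$ tuning gain values. It uses no sign, bound or factorization of $K_p$, and its number of switches is bounded independently of the reference (Theorem 1).
2. For plants of uniform relative degree and the schemes (C1)–(C3) of Section IV, we prove that $m$ values never suffice. The supervisor may use the entire past and may switch forever at a bounded rate (Theorem 2).
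3. In the same class, $m$ switches are unavoidable however many values are available. This number is attained on the plants used to prove the bound (Theorem 2).

Topological obstructions to stabilizing a known system are classical [14], and the required number of continuous pieces of feedback is studied in [15]. The obstruction here lies in the set of states to which an estimator can converge. We know of no earlier result of this kind for MRAC.

Section II states the problem, Section III gives the design, and Section IV proves its minimality. Section V works out an example, and Section VI concludes.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $\mathbf e_i$ is the $i$th coordinate vector. The orthogonal group is $O(m)$. The output of a filter $G(s)$ with input $u$ is $G(s)[u]$. Stable filters are implemented by stable realizations.

## II. Problem statement

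### A. System model

Consider the plant

$$\dot x=A_px+B_pu,\qquad y=C_px,\qquad u,y\in\mathbb R^m,\tag{1}$$

with unknown matrices and transfer matrix $T(s)$. The reference output is $y^*=\xi^{-1}(s)[r]$, where $r$ is bounded and measurable and $\xi(s)$ is specified below. Put $e=y-y^*$.

### B. Control objective and design conditions

The objective is to keep all signals bounded and to make $e(t)\to0$, under the following assumptions.

**(A1)** $\det\begin{bmatrix}sI-A_p&-B_p\\ C_p&0\end{bmatrix}\ne0$ for $\operatorname{Re}s\ge0$.

**(A2)** An upper bound $\nu$ on the observability index of $T(s)$ is known.

**(A3)** A polynomial matrix $\xi(s)$ with Hurwitz determinant is known such that $K_p=\lim_{s\to\infty}\xi(s)T(s)$ is finite and nonsingular.

Nothing else is known about $K_p$. By (A3), $\xi^{-1}=T(\xi T)^{-1}$ is stable and strictly proper. Uniform relative degree $n^*$ is the case $\xi=R_m(s)I$, with $R_m$ monic and Hurwitz of degree $n^*\ge1$.

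### C. Technical issues

**Review of the standard parametrization.** Choose monic Hurwitz polynomials $\Omega$ of degree $\nu-1$ and $h$ of degree at least $\deg\xi$. With $b(s)=[I,sI,\dots,s^{\nu-2}I]^T$, define

$$\phi=\operatorname{col}\Big(\frac b\Omega[u],\ \frac b\Omega[y],\ y\Big),\quad \omega=\operatorname{col}(\phi,u),\quad \zeta=\frac1h[\omega],\quad \bar y=\frac\xi h[y].$$

For $\nu=1$, take $\phi=y$. The filter $1/h$ is realized minimally, so $h(d/dt)\zeta=\omega$. Let $X$ be the joint state of the plant and these filters. The following lemma is standard [2], and the Appendix contains a proof.

**Lemma 1.** *Under (A1)–(A3), there is a matrix $W^*$, whose last $m$ columns form $K_p$, such that*

$$y=\xi^{-1}(s)[W^*\omega]+\delta_1,\qquad \bar y=W^*\zeta+\delta.\tag{2}$$

*The signals $\delta$ and $\delta_1$ decay exponentially and do not depend on $u$. Moreover, $\dot X=A_cX+B_cW^*\omega$ with $A_c$ Hurwitz.*

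**Clarification of the technical issues.** A linear regression such as (2) does not by itself ensure tracking. Consider the scalar scheme of the cited version of [12], in the notation used there. Start the plant, the reference model and the filters at rest. Take $\theta_4(0)=0$ and $\rho(0)\lambda(0)<0$, so that $\sigma(0)=0$. Let $\Upsilon_0$ be the identity, except for the block $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ in the coordinates $(\theta_4,\lambda)$.

Put $g=H(s)[r]$ and $w=\mathbf e_{\theta_4}-\mathbf e_\lambda$. While $u=y=\theta_4=\sigma=0$, the estimation error is $-g$ and the regressor is $gw/\lambda$. Hence $\Upsilon(t)w=a(t)\Upsilon_0w=-a(t)\mathbf e_\lambda$, with $0<a\le1$. Only $\lambda$ moves, and

$$\dot\lambda=-c(t)\lambda,\qquad 0\le c(t)\le 1/(2\beta_1).$$

Thus $\lambda$ never changes sign, $u\equiv0$, and $e=-y^*$ for every plant and reference. Theorem 1 of [12] therefore needs further restrictions, and we do not use it.

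The difficulty is that a law must remain nonsingular and consistent with the data at the *limit* of the estimator. This raises two questions: how can this be ensured for a matrix gain, and how many laws does it take?

## III. Output feedback MRAC design

### A. Construction of the MRAC law

Let $W$ be an estimate of $W^*$ with covariance matrix $P$. Partition both according to $\omega=\operatorname{col}(\phi,u)$:

$$W=[W_\phi,\ K],\qquad P=\begin{bmatrix}P_{\phi\phi}&P_{\phi u}\\P_{u\phi}&S\end{bmatrix},\qquad P_u=[P_{u\phi},\ S].$$

Define

$$N=(K^TK+S)^{-1},\qquad \Lambda=NK^T,\qquad \gamma=\frac1{1+\operatorname{tr}K^TK}.$$

For a scalar tuning gain $\sigma\in[-1,1]$, the control law is

$$u=(I+\sigma\gamma K)^{-1}\big[(\sigma\gamma I+\Lambda)(r-W_\phi\phi)-NP_{u\phi}\phi\big].\tag{3}$$

The inverse exists because $\|\sigma\gamma K\|\le1/2$.

*Remark 1.* The linear fractional form of (3) comes from [12], where the gain and its reciprocal are estimated as separate parameters. Here the reciprocal $\Lambda$ is computed from $K$ and $S$. This gives the identity $\Lambda K+NS=I$, on which the design rests. ∇

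### B. Specification of the error equation

By that identity, (3) is equivalent to $(\sigma\gamma I+\Lambda)(W\omega-r)+NP_u\omega=0$. If $\sigma\gamma I+\Lambda$ is nonsingular, this reads

$$(W+\beta_\sigma P_u)\,\omega=r,\qquad \beta_\sigma=(\sigma\gamma I+\Lambda)^{-1}N.\tag{4}$$

So (3) is the certainty-equivalence law for an estimate corrected along the covariance, in the manner of [7], [8]. The corrected high-frequency gain is

$$\bar K_\sigma=K+\beta_\sigma S=(\sigma\gamma I+\Lambda)^{-1}(I+\sigma\gamma K).\tag{5}$$

### C. Development of the parameter update law

With $\mu^2=1+|\zeta|^2$, let

$$\dot W=-\frac{(W\zeta-\bar y)\zeta^TP}{\mu^2},\qquad \dot P=-\frac{P\zeta\zeta^TP}{\mu^2},\tag{6}$$

where $W(0)=W_0$ and $P(0)=P_0\succ0$ are arbitrary. The analysis uses two constants, neither of which depends on the input:

$$M_0=\|(W_0-W^*)P_0^{-1}\|+\frac12\int_0^\infty|\delta|\,dt,\qquad \kappa=(1+M_0^2\|P_0\|)^{1/2}\|K_p^{-1}\|.$$

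**Lemma 2.** *For every input, the update law (6) has the following properties.*

*(i) $P(t)$ decreases to a limit $P_\infty\succeq0$, and $W-W^*=M(t)P$, where $M(t)$ converges and $\|M\|\le M_0$.*

*(ii) $\int_0^\infty(\|\dot W\|+\|\dot P\|)\,dt\le(1+2M_0)\operatorname{tr}P_0$.*

*(iii) $P_\infty\zeta/\mu\in L^2$.*

*(iv) $\|N\|\le\kappa^2$ and $\|\Lambda\|\le\kappa$.*

*Proof:* Put $M=(W-W^*)P^{-1}$. By (2) and (6),

$$\frac d{dt}P^{-1}=\frac{\zeta\zeta^T}{\mu^2},\qquad \dot M=\frac{\delta\zeta^T}{\mu^2}.\tag{7}$$

Since $|\zeta|/\mu^2\le1/2$, this gives (i). Part (ii) follows from $\|\dot P\|\le-\operatorname{tr}\dot P$ and $\dot W=\dot MP+M\dot P$.

From $0\preceq P_\infty\preceq P(t)$ we obtain

$$P_\infty P^{-1}(t)P_\infty\preceq P_\infty.\tag{8}$$

Together with (7), this gives (iii).

Finally, $K_pv=Kv-MP_u^Tv$ and $|P_u^Tv|^2\le\|P_0\|\,v^TSv$ for every $v$. The Cauchy–Schwarz inequality yields

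$$|K_pv|^2\le(1+M_0^2\|P_0\|)\,v^T(K^TK+S)v.$$

Hence $\|N\|\le\kappa^2$, and $\Lambda\Lambda^T=NK^TKN\preceq N$ completes (iv). □

### D. Design of the tuning gain

The tuning gain takes the $m+1$ values

$$\sigma_j=\cos(j\pi/m),\qquad j=0,\dots,m.$$

At each time, $q(\sigma)=\det(\sigma I+\Lambda/\gamma)$ is a monic polynomial of degree $m$. It satisfies

$$\max_j|q(\sigma_j)|\ge2^{1-m}.\tag{9}$$

Indeed, the monic Chebyshev polynomial equals $(-1)^j2^{1-m}$ at $\sigma_j$. If (9) failed, its difference from $q$ would have degree less than $m$ and would change sign $m$ times.

**Switching rule.** At $t=0$, choose the first $\sigma_j$ that maximizes $|q(\sigma_j)|$. Hold this value until $|q(\sigma)|$ falls to $2^{-m}$, and then choose again in the same way.

### E. Stability analysis

**Lemma 3.** *Assume (A1)–(A3) and (6). Suppose that $(W+\beta(t)P_u)\omega=r$ on $[0,\infty)$, where $\beta$ is bounded and convergent and $(K+\beta S)^{-1}$ is bounded. Then all signals are bounded and $e(t)\to0$.*

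*Proof:* Put $\Delta=W^*-\lim_{t\to\infty}(W+\beta P_u)$. By Lemma 2(i), $\Delta=M'P_\infty$ for some matrix $M'$. Therefore

$$\Delta\zeta/\mu\in L^2,\qquad W^*\omega-r=\Delta\omega+o(1)|\omega|.\tag{10}$$

Also, $u$ is linear in $(\phi,r)$ with bounded, convergent coefficients. In particular, $|\dot X|\le c(1+|X|)$.

*Step 1: Show that $X$ is bounded.* Otherwise there are $t_j\to\infty$ with

$$a_j=|X(t_j)|=\max_{t\le t_j}|X(t)|\to\infty.$$

For $\tau\le0$, the functions $X(t_j+\tau)/a_j$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded function $\bar X$ on $(-\infty,0]$, with $|\bar X(0)|=1$. Since $r/a_j\to0$, the similarly scaled $\zeta$ and $\omega$ converge to functions $\bar\zeta$ and $\bar\omega$.

On $[0,t_j]$ we have $\mu\le ca_j$, so (10) implies $\Delta\bar\zeta=0$. Hence $\Delta\bar\omega=h(d/d\tau)\Delta\bar\zeta=0$, and (10) gives $W^*\bar\omega=0$. By Lemma 1, $\dot{\bar X}=A_c\bar X$. A Hurwitz system has no nonzero solution bounded on $(-\infty,0]$, which is a contradiction. Thus $X$, and with it $u$, is bounded.

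*Step 2: Show that $e\to0$.* Now $\Delta\zeta$ is in $L^2$ and has a bounded derivative, so $\Delta\zeta\to0$. By (2) and (10),

$$e=G*(\Delta\omega)+o(1),$$

where $G\in L^1$ is the impulse response of $\xi^{-1}$. For smooth $G_1$ with compact support in $(0,\infty)$, integration by parts gives, for large $t$,

$$G_1*(\Delta\omega)=\big(h(d/dt)G_1\big)*(\Delta\zeta)\to0.$$

Such $G_1$ are dense in $L^1$, and $\Delta\omega$ is bounded. Hence $e\to0$. □

**Theorem 1.** *Assume (A1)–(A3), and apply (3), (6) and the switching rule. For all initial conditions with $P_0\succ0$ and every bounded measurable $r$, the solution exists on $[0,\infty)$, and:*

*(i) $\bar K_\sigma$ is bounded and $\|\bar K_\sigma^{-1}\|\le2(1+\kappa)$;*

*(ii) the number of switches is bounded by a constant that depends on the plant, the design choices and the initial conditions, but not on $r$;*

*(iii) all signals are bounded and $y(t)-y^*(t)\to0$.*

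*Proof:* The bounds of Lemma 2 hold on the interval of existence. They confine $(K,S)$ to a compact set, independent of $r$, on which $K^TK+S\succeq\kappa^{-2}I$. Each $q(\sigma_j)$ is a smooth function of $(K,S)$ near this set. So there is a constant $L$, independent of $r$, with

$$\Big|\frac d{dt}q(\sigma_j)\Big|\le L\big(\|\dot W\|+\|\dot P\|\big).$$

By (9), the active $q(\sigma_j)$ changes by at least $2^{-m}$ between a selection and the next switch. Lemma 2(ii) then bounds the number of switches by $2^mL(1+2M_0)\operatorname{tr}P_0$. This proves (ii).

The coefficients of (3) are bounded, so there is no finite escape time. The rule keeps $|\det(\sigma\gamma I+\Lambda)|\ge(\gamma/2)^m$, and $\gamma$ is bounded away from zero. Hence $(\sigma\gamma I+\Lambda)^{-1}$ is bounded. Part (i) follows from (5) and Lemma 2(iv).

Finally, $\beta_\sigma$ is bounded, and it converges after the last switch. Lemma 3 applied to (4) gives (iii). □

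## IV. Minimality of the tuning gain set

### A. Class of schemes and main result

Fix a monic Hurwitz polynomial $R_m$ of any degree $n^*\ge1$. The *test plants* and their reference model are

$$R_m(s)[y]=Bu,\quad B\in O(m),\qquad R_m(s)[y^*]=r.\tag{11}$$

They start at rest, as do all filters. They satisfy (A1)–(A3) with $\xi=R_mI$ and any $\nu\ge n^*$. A *scheme* has three parts.

**(C1) Estimators.** There are finitely many estimators of the form (6), each with fixed $W_0$ and $P_0\succ0$. For each of them:

- $\zeta$ stacks finitely many signals $f(s)[u]$ and $f(s)[y]$, with arbitrary scalar stable proper filters $f$;
- $\bar y$ is the output of a stable proper filter of $(u,y)$, and $\bar y=W^*(B)\zeta$ on (11), with $W^*(B)$ continuous in $B$;
- $\mu$ is any positive locally Lipschitz function of $\zeta$ and $P\succeq0$.

Let $\chi$ collect all the pairs $(W,P)$. On the test plants, (7) gives

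$$W=W^*(B)+(W_0-W^*(B))P_0^{-1}P.\tag{12}$$

Hence $\chi(t)$ converges, and the closure $\mathcal X$ of the set of reachable estimator states is compact.

**(C2) Control laws.** For each value $\sigma$, the input is determined by

$$\bar W_\sigma(\chi)\,\omega=r,\qquad \bar W_\sigma=[\bar W_{\sigma,\phi},\ \bar K_\sigma],\qquad \omega=\operatorname{col}(\phi,u).\tag{13}$$

Here $\phi$ is the output of any stable proper filter of $(u,y)$ that is strictly proper in $u$. The function $\bar W_\sigma$ is continuous on $\mathcal X$, and locally Lipschitz where the covariance matrices are positive definite. It is otherwise arbitrary.

**(C3) Supervisor.** The signal $\sigma$ is piecewise constant and right-continuous. Its values on $[0,t]$ are determined, by any deterministic rule, from $(u,y,r)$ on $[0,t)$.

A scheme is *successful* if, for every test plant and every bounded measurable $r$, the solution exists on $[0,\infty)$ and has three properties:

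- **(a)** $\bar K_{\sigma(t)}(\chi(t))^{-1}$ exists and is bounded;
- **(b)** the number of switches in $[t,t+1]$ is bounded in $t$;
- **(c)** $e(t)\to0$.

The bounds may depend on the trajectory.

**Theorem 2.** *For every $m\ge1$ and every $R_m$ as above, the following hold among schemes satisfying (C1)–(C3).*

*(i) The least number of values of $\sigma$ in a successful scheme is $m+1$. The same number is necessary and sufficient to obtain (a)–(c) for all plants satisfying (A1)–(A3) with $\xi=R_mI$ and a given $\nu\ge n^*$.*

*(ii) Every successful scheme, even one with infinitely many values, switches at least $m$ times for some test plant and reference. There is a successful scheme, with values in $O(m)$, that never switches more than $m$ times on the test plants.*

### B. A fixed-point obstruction

Let $\mathbb B=\{C\in\mathbb R^{m\times m}:\|C\|\le1\}$. For $C\in\mathbb B$, put

$$A_C=(C^TC)^{1/2},\qquad V(C)=\ker(I-A_C).$$

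Call a matrix a *completion* of $C$ if it is nonsingular and agrees with $C$ on $V(C)$. Below, $C$ will index the limits of the estimator, and $V(C)$ will be the space of input directions that stay excited.

**Lemma 4.** *For any continuous maps $K_1,\dots,K_m:\mathbb B\to\mathbb R^{m\times m}$, there is a $C\in\mathbb B$ such that no $K_i(C)$ is a completion of $C$.*

*Proof:* Let $U_i$ be the set of $C$ for which $K_i(C)$ is nonsingular and

$$|K_i(C)^{-1}Cv-v|<m^{-1/2}\quad\text{for all unit vectors }v\in V(C).\tag{14}$$

The set of pairs $(C,v)$ with $v\in V(C)$ and $|v|=1$ is compact. Hence $U_i$ is open in $\mathbb B$.

If the lemma fails, the $U_i$ cover $\mathbb B$. Take a partition of unity $p_1,\dots,p_m$ with $\operatorname{supp}p_i\subset U_i$. Form a matrix whose $i$th row comes from the $i$th map:

$$D(C)=\sum_{i=1}^mp_i(C)\,\mathbf e_i\mathbf e_i^TK_i(C)^{-1}.$$

The $i$th term is taken to be zero outside $U_i$, so $D$ is continuous. It never vanishes, because some $p_i$ is positive and a nonsingular matrix has no zero row.

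Brouwer's theorem gives a $C\in\mathbb B$ with

$$C=-D(C)^T/\|D(C)\|.$$

Then $\|C\|=1$, so $V(C)$ contains a unit vector $v$, and $DCv=-\|D\|C^TCv=-\|D\|v$. Choose $i$ with $|v_i|\ge m^{-1/2}$. The $i$th component of this equation is

$$p_i(C)\,\big(K_i(C)^{-1}Cv\big)_i=-\|D\|\,v_i.$$

Thus $p_i(C)>0$, so $C\in U_i$. But $(K_i(C)^{-1}Cv)_i$ and $v_i$ have opposite signs, which contradicts (14). □

### C. Construction of the test inputs

Let $\psi:\mathbb R\to\mathbb R^m$ be the smooth function with components

$$\psi_i(\tau)=\exp\Big(-\frac{i}{\tau(1-\tau)}\Big)\quad(0<\tau<1),\qquad i=1,\dots,m,$$

extended by zero. Let $d(s)$ be the product of $R_m$ and the denominators of all filters in the scheme. A *pulse* with matrix $A\in\mathbb R^{m\times m}$ on $[n,n+1]$ is the input

$$u(n+\tau)=d(d/d\tau)\,A\psi(\tau).$$

The responses $y,\phi,\zeta,\bar y$ are obtained from $\psi$ by polynomial differential operators. They vanish outside $[n,n+1]$ and depend only on the pair $(A,BA)$.

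In particular, after ordering the entries of a regressor, we have

$$\zeta(n+\tau)=J_B\big(\alpha(d/d\tau)\otimes A\big)\psi(\tau).\tag{15}$$

Here $\alpha(s)$ is a fixed polynomial column vector, and $J_B=\operatorname{diag}(I,\dots,I,B,\dots,B)$ is orthogonal. Let $\mathcal A$ be the span of the coefficient vectors of $\alpha$. By Lemma 7 in the Appendix, for any vector $z$,

$$z^T\zeta\equiv0\text{ during the pulse}\iff z\perp J_B(\mathcal A\otimes\operatorname{range}A).\tag{16}$$

Every $C\in\mathbb B$ has a polar decomposition $C=BA_C$ with $B\in O(m)$. The *experiment for $C$* applies to the test plant $B$ consecutive pulses with matrices

$$A_C,\ A_C^2,\ A_C^3,\ \dots$$

Since $BA_C^j=CA_C^{j-1}$, the signals depend only on $C$, even when $B$ is not unique. The powers $A_C^j$ converge to the orthogonal projector $\Pi$ onto $V(C)$.

We also allow a fixed finite list of pulses, with prescribed pairs $(A,BA)$, to precede the experiment. We call it a *prefix*. In that case, $C$ is restricted to the matrices that have a polar factor $B$ compatible with the prefix. Let $\chi_\infty(C)$ be the limit of $\chi(t)$ in the experiment.

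**Lemma 5.** *For each prefix, $\chi_\infty(C)$ is continuous in $C$.*

*Proof:* It suffices to treat one estimator. Let $C_k\to C$. Passing to a subsequence, assume that compatible polar factors $B_k$ converge to $B$. Then $B$ is a compatible polar factor of $C$. By (12), it is enough to show that $a^TP_\infty(C_k)a\to a^TP_\infty(C)a$ for each vector $a$.

On finite intervals, all signals depend continuously on $C$. Thus $a^TP_\infty(C)a$ is a decreasing limit of continuous functions, and is upper semicontinuous. We prove the lower bound in two steps. Note that $\zeta$ is uniformly bounded over all these experiments, so $\mu$ lies between two positive constants.

*Step 1: Locate $z=P_\infty(C)a$.* Define

$$\mathcal I_C(z)=\sup_tz^TP^{-1}(t)z=z^TP_0^{-1}z+\int_0^\infty\frac{(z^T\zeta)^2}{\mu^2}\,dt.$$

By (8), $\mathcal I_C(z)\le a^TP_\infty(C)a$. Hence the integral of $(z^T\zeta)^2$ over the $j$th pulse tends to zero. Since $A_C^j\to\Pi$, (16) shows that $z$ is orthogonal to $\mathcal L=J_B(\mathcal A\otimes V(C))$.

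*Step 2: Move $z$ to the nearby experiments.* Choose $\varrho\in(0,1)$ larger than every eigenvalue of $A_C$ other than $1$. Let $V_k$ be the spectral subspace of $A_{C_k}$ for the eigenvalues above $\varrho$. Then $V_k\to V(C)$, and so

$$\mathcal L_k=J_{B_k}(\mathcal A\otimes V_k)\to\mathcal L.$$

Let $z_k$ be the projection of $z$ onto $\mathcal L_k^\perp$. By Step 1, $z_k\to z$.

In the experiment for $C_k$, the part of $A_{C_k}^j$ acting on $V_k$ contributes nothing to $z_k^T\zeta$. The remaining part has norm at most $\varrho^j$. By (15), $|z_k^T\zeta|\le c\varrho^j$ during that pulse, uniformly in $k$. Dominated convergence gives $\mathcal I_{C_k}(z_k)\to\mathcal I_C(z)$.

Finally, $a^TPa\ge2a^Tz_k-z_k^TP^{-1}z_k$ for every $P\succ0$. Hence

$$\liminf_k a^TP_\infty(C_k)a\ge2a^Tz-\mathcal I_C(z)\ge a^TP_\infty(C)a.\qquad\square$$

**Lemma 6.** *Suppose that a successful scheme has finitely many values, or that its number of switches is bounded over all trajectories. Then each experiment is reproduced in closed loop by some bounded reference. Moreover, for some value $\sigma$ taken at arbitrarily late times on that trajectory, $\bar K_\sigma(\chi_\infty(C))$ is a completion of $C$.*

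*Proof:* *Step 1: Construct the reference.* Mark the signals of the experiment by a superscript $\circ$. For each value $\sigma$, define the bounded function

$$r_\sigma(t)=\bar W_\sigma(\chi^\circ(t))\,\omega^\circ(t).$$

By (a), (C2) and (C3), closed-loop solutions are unique and depend causally on $r$.

Apply $r=r_{\sigma(0)}$. Before the first switch, (13) and (a) give, on each finite interval,

$$|u-u^\circ|\le c\big(|\chi-\chi^\circ|+|\phi-\phi^\circ|\big).$$

Gronwall's inequality yields $u=u^\circ$ up to that switch. If it occurs at $t_1$, replace $r$ by $r_{\sigma(t_1)}$ on $[t_1,\infty)$. By (C3), this does not change $\sigma$ on $[0,t_1]$. Repeat at every switch.

If the process ends, we are done. Otherwise the scheme has finitely many values, so the resulting $r$ is bounded. The switching times cannot accumulate, since extending $r$ by zero would then violate (b). In both cases, $u=u^\circ$ for all time and only finitely many values are used.

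*Step 2: Pass to the limit.* By (b), there is a partition of $(0,1)$ into finitely many intervals such that, for each integer $n$, one of their translates by $n$ contains no switch. Hence there are a value $\sigma$ and an open interval $J\subset(0,1)$ such that $\sigma$ is active on $n+J$ for infinitely many $n$. By (a) and continuity, $\bar K=\bar K_\sigma(\chi_\infty(C))$ is nonsingular.

Let $\Phi(s)$ be the strictly proper transfer matrix from $u$ to $\phi$. Along these $n$, the function $(Bu-r)(n+\tau)$ converges uniformly on $J$ to $\Xi(d/d\tau)\psi(\tau)$, where $\Xi$ is the polynomial matrix

$$\Xi(s)=d(s)\big[B-\bar K-\bar W_{\sigma,\phi}(\chi_\infty(C))\,\Phi(s)\big]\Pi.$$

On the other hand, $Bu-r=R_m(d/dt)e$ and $e\to0$. So the limit vanishes on $J$ as a distribution, and Lemma 7 gives $\Xi=0$. Dividing by $d(s)$ and letting $s\to\infty$ yields $\bar K\Pi=B\Pi=C\Pi$. □

### D. Proof of Theorem 2

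*Step 1: Show that $m$ values do not suffice.* Suppose that a successful scheme has at most $m$ values, and use the empty prefix. By Lemma 5, the maps $C\mapsto\bar K_\sigma(\chi_\infty(C))$ are continuous on $\mathbb B$. By Lemma 6, at each $C$ one of them gives a completion. Repeating a map if there are fewer than $m$, we contradict Lemma 4.

*Step 2: Show that $m+1$ values suffice.* The design of Section III satisfies (C1) with $W^*(B)=[0,B]$, and it satisfies (C3). By Lemma 2(iv), $K^TK+S$ is uniformly positive definite on $\mathcal X$.

Multiply $\beta_\sigma$ by a Lipschitz function of $|q(\sigma)|$ that equals $1$ on $[2^{-m},\infty)$ and $0$ on $[0,2^{-m-1}]$, taking the product to be zero where $q(\sigma)=0$. This changes no trajectory, and (4) then satisfies (C2). Theorem 1 gives (a)–(c) for every plant satisfying (A1)–(A3). This proves (i).

*Step 3: Force $m$ switches.* Suppose that every trajectory of a successful scheme has fewer than $m$ switches, so that Lemma 6 applies. For $l=0,\dots,m$, we construct orthonormal vectors $g_1,\dots,g_l$ and a prefix, ending at a time $t_l$, with two properties:

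- its pulse matrices have range in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_l)$;
- on every test plant with $B\mathbf e_i=g_i$ for $i\le l$, reproducing it causes at least $l$ switches in $[0,t_l]$.

The case $l=m$ is the desired contradiction. For $l=0$, take the empty prefix.

Given the construction for $l<m$, let $E=\{g_1,\dots,g_l\}^\perp$. For $g$ in the closed unit ball of $E$, follow the prefix by the experiment for

$$C_g=[g_1,\dots,g_l,\ g,\ 0,\dots,0].$$

Each $C_g$ has a compatible polar factor. The signals before $t_l$ do not depend on $g$, so neither does $\sigma=\sigma(t_l)$.

Suppose that no $g$ causes a switch after $t_l$. By Lemmas 5 and 6, $\bar K(g)=\bar K_\sigma(\chi_\infty(C_g))$ is continuous in $g$ and is a completion of $C_g$. Its first $l$ columns are therefore $g_1,\dots,g_l$. Let $f(g)$ be the projection of its next column onto $E$. Nonsingularity gives $f(g)\ne0$, and $f(g)=g$ when $|g|=1$. The map $g\mapsto-f(g)/|f(g)|$ then has no fixed point, contrary to Brouwer's theorem.

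So some $g$ causes a further switch. End its experiment at an integer time after that switch, and put $g_{l+1}=B\mathbf e_{l+1}$ for the plant used. This completes the induction.

*Step 4: Attain $m$ switches on the test plants.* Use the estimator of Section III with $W_0=0$ and $P_0=I$. By (12), $K=B(I-S)$. For a tuning gain $Q\in O(m)$, apply the law

$$(W+QP_u)\,\omega=r.$$

Start with $Q=I$. Whenever $\|K+QS-Q\|$ reaches $1/2$, reset $Q$ to an orthogonal solution of $K=Q(I-S)$, chosen by a fixed rule. One exists, since $B$ is a solution.

We have $K+QS-Q=(B-Q)(I-S)$. This matrix is zero at each selection, and it stays zero until the range of $I-S$ grows. The matrix $I-S$ is nondecreasing and starts at zero, so there are at most $m$ switches. Since $\|(K+QS)^{-1}\|\le2$, the solution is global, and Lemma 3 gives tracking. □

*Remark 2.* The lower bounds use least squares only through the convergence of $\chi$ in a compact set and Lemma 5. They do not cover Nussbaum gains, probing signals, or regressors containing $r$ or $\sigma$, such as that of [12]. The references constructed in Lemma 6 may jump at switching instants, so no lower bound is claimed when $\dot r$ is required to be bounded. ∇

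## V. Illustrative example

The design can be followed by hand on the scalar test plants $B=\pm1$, with $W_0=0$ and $P_0=I$. Put $x=1-S$, which is nondecreasing from $0$. Then $K=Bx$, and

$$q(\sigma)=\sigma+B\,\frac{x(1+x^2)}{x^2-x+1},\qquad \sigma\in\{1,-1\}.$$

The initial value is $\sigma=1$. If $B=1$, then $q(1)\ge1$ throughout and no switch occurs. If $B=-1$, a switch occurs if and when $x$ reaches the unique real root of

$$2x^3-x^2+3x-1=0,$$

which is about $0.346$. Afterwards $|q(-1)|\ge1$, so there is no second switch. Theorem 1 gives tracking in both cases. By Theorem 2, no scheme in the class (C1)–(C3) can dispense with the second value.

## VI. Conclusion

For $m$-input minimum-phase plants of known uniform relative degree and known observability index bound, the least-squares schemes (C1)–(C3) need exactly $m+1$ tuning gain values. That many suffice because a monic polynomial of degree $m$ cannot be small at $m+1$ Chebyshev nodes. Fewer fail because one row from each of $m$ inverse gain matrices can be assembled into a map forbidden by Brouwer's theorem.

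The design applies to every known interactor, whereas the lower bound is proved for scalar interactors. It remains open whether one scheme can achieve both $m+1$ values and $m$ switches.

## Appendix: Auxiliary results

*Proof of Lemma 1:* By (A2), $T=P_l^{-1}Z_l$ for polynomial matrices with $\deg P_l\le\nu$. Let $Q$ be the polynomial part of $\Omega\xi P_l^{-1}$. Then $R=\Omega\xi-QP_l$ has degree at most $\nu-1$, and

$$\xi T=\frac{QZ_l}{\Omega}+\frac R\Omega\,T.$$

Letting $s\to\infty$ shows that $QZ_l/\Omega\to K_p$. The right side is therefore the transfer matrix from $u$ to $W^*\omega$, for a constant $W^*$ whose last block is $K_p$.

Consequently, the residuals in (2) are outputs with zero transfer matrix of the plant in cascade with stable filters. By (A1), this cascade is stabilizable. The residuals vanish on its reachable subspace, so they depend only on its uncontrollable state. That state is independent of $u$ and decays exponentially.

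Since $K_p$ is nonsingular, $u$ is a linear function of $X$ and $W^*\omega$. This defines $A_c$ and $B_c$. Consider a solution $X=e^{\lambda t}X_0$ with $W^*\omega=0$ and $\operatorname{Re}\lambda\ge0$. By (2), $y$ decays, and so $y=0$. Assumption (A1) then gives $x=0$ and $u=0$. The filters are stable and unforced, so $X_0=0$. Hence $A_c$ is Hurwitz. □

**Lemma 7.** *If $c_1,\dots,c_m$ are polynomials and $\sum_ic_i(d/d\tau)\psi_i=0$ on a nonempty open subinterval of $(0,1)$, then every $c_i$ is zero.*

*Proof:* By analyticity, the identity holds on $(0,1)$. Write $c_i(d/d\tau)\psi_i=\rho_i\psi_i$, with $\rho_i$ rational. If $i$ were the least index with $\rho_i\ne0$, then

$$\rho_i=-\sum_{j>i}\rho_j\,\psi_j/\psi_i$$

would vanish to infinite order at $0$. This is impossible for a nonzero rational function. Thus $c_i(d/d\tau)\psi_i=0$ for every $i$. Since $\psi_i$ is nonzero and vanishes at $0$ with all its derivatives, uniqueness for linear differential equations gives $c_i=0$. □
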